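# Admissibility of Bandwidth Tests and Selectors for High-dimensional Banded Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandwidth of a Gaussian precision matrix is commonly inferred from maximized likelihoods, and the Bayesian procedure of Lee and Lin (2018) also has this form. These procedures are defined whenever the sample size $n$ exceeds the bandwidth, however large the dimension $p$ is. We ask whether they are admissible, and find a transition at $p\approx n$. The likelihood ratio test of bandwidth $k$ against $k+1$ is always admissible. The test against $k+2$ is admissible at every level if $p\le n$. For every $l\ge k+2$, the test of $k$ against $l$ is inadmissible at small levels once $p\ge n+2l+4$. When $p$ exceeds a constant multiple of $n^5\log n$, such a test is inadmissible at all conventional levels, and so are AIC, BIC and the posterior mode of Lee and Lin. We also show that in high dimensions their Bayes factor is not the Bayes factor of any data-free priors. A small change of exponents makes their posterior exactly Bayesian, and its mode admissible, for every $p$.

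Key words: Admissibility; Bandwidth selection; Likelihood ratio test; Laplace transform; Precision matrix.

## 1 Introduction

A banded precision matrix describes ordered variables, each of which depends on a few predecessors. Its likelihood factors into small regressions, so the maximum likelihood estimator exists with far fewer observations than variables. Likelihood ratio tests for the bandwidth go back to Gabriel (1962). An, Guo and Liu (2014) and Cheng, Zhang and Zhang (2017) gave tests with guarantees in high dimensions.

Lee and Lin (2018) proposed a prior centered at the least squares estimates, and studied the consistency of its posterior and Bayes factor for the bandwidth. Their posterior is a penalized power of the maximized likelihood. So is the fractional posterior of Carvalho and Scott (2009), restricted to band graphs. Because these priors use the data, the resulting decisions do not inherit the admissibility of Bayes rules.

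Classical results suggest that admissibility might hold anyway. Kiefer and Schwartz (1965) showed that many multivariate likelihood ratio tests, including the test of independence, are proper Bayes. Takada (1982) used this idea for variable selection in regression. Bandwidth tests also satisfy the convexity condition of Matthes and Truax (1967). On the other hand, Marden and Perlman (1980) found inadmissible likelihood ratio tests for means with covariates. These works concern models in which the sample size is at least the dimension. We know of no corresponding result for band matrices with $p>n$.

This paper makes two main contributions. First, we show that admissibility of bandwidth tests depends on the dimension (Theorems 3.1 and 3.2). For bandwidths $k$ and $k+2$, we locate the transition up to an additive constant depending only on $k$. In general we locate it within a factor of two, for fixed bandwidths. Second, we show that every penalized likelihood selector is inadmissible in polynomial dimension (Theorem 3.3), and we determine when Lee and Lin's Bayes factor can come from a data-free prior (Theorem 3.4).

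Section 2 defines the procedures, Section 3 states the results, and Section 4 lists open questions. Appendix 1 gives the corrected posterior, and Appendix 2 contains the proofs.

## 2 Preliminaries

### 2.1 Notations

We write $[i,j]=\{i,\dots,j\}$. For index sets $A$ and $M$, $S_A$ is a principal block, $|S_A|$ is its determinant, and $S_{A|M}$ is the Schur complement of $S_M$ in $S_{A\cup M}$. The entry $(i,j)$ has lag $|i-j|$. The symbols $C_0,C_1,\dots$ and $O(\cdot)$ refer to absolute constants.

Let $Q_l$ be the cone of symmetric arrays $(s_{ij})_{|i-j|\le l}$ whose blocks on $l+1$ consecutive indices are positive definite. Each such array has a positive definite completion (Grone et al., 1984). A *$k$-slice* is the subset of $Q_l$ obtained by fixing all entries at lags at most $k$.

### 2.2 Gaussian Models

Let $X_1,\dots,X_n$ be independent $N_p(0,\Omega^{-1})$ vectors and $S=\sum_iX_iX_i^T$. All bandwidths considered are smaller than $n\wedge p$. With $W_{j,k}=[j-k,j-1]\cap[1,p]$, the maximized likelihood under bandwidth $k$ is proportional to $D_k^{-n/2}$, where

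$$
D_k=\prod_{j=1}^pS_{j|W_{j,k}}=\frac{\prod_{i=1}^{p-k}|S_{[i,i+k]}|}{\prod_{i=2}^{p-k}|S_{[i,i+k-1]}|}. \tag{1}
$$

Let $r_{j,h}$ be the sample partial correlation of variables $j$ and $j+h$ given those between them. Put $V_0=D_0$ and $V_h=\prod_{j=1}^{p-h}(1-r_{j,h}^2)$. Then $D_k=V_0V_1\cdots V_k$.

If the bandwidth is at most $k$, the $r_{j,h}$ with $h>k$ are independent, with

$$
1-r_{j,h}^2\sim\mathrm{Beta}\{(n-h)/2,\,1/2\}. \tag{2}
$$

If $\Omega=I$, they are also independent of the diagonal entries $s_{jj}\sim\chi^2_n$. These facts follow from successive regressions; see Lauritzen (1996, Chapter 5).

### 2.3 Tests and Selectors

For $k<l$ and $0<c<1$, the likelihood ratio test of "bandwidth at most $k$" against "bandwidth in $[k+1,l]$" is

$$
\phi_{k,l,c}=1\{D_l/D_k<c\}.
$$

Let $\nu_k=\sum_{h=1}^k(p-h)$. For $\lambda>0$, the penalized likelihood selector is

$$
\hat k_\lambda=\operatorname*{argmin}_{0\le k\le R}\,\{n\log D_k+\lambda\nu_k\}.
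$$

AIC has $\lambda=2$, and BIC has $\lambda=\log n$. For $\gamma>0$, $0<\tau<1$ and weights $\pi(k)>0$, the posterior of Lee and Lin is

$$
\pi(k\mid\mathbf X)\propto\pi(k)(1+1/\gamma)^{-\nu_k/2}D_k^{-(1-\tau)n/2},\qquad0\le k\le R. \tag{3}
$$

With their choice $\pi(k)\propto1$, its mode is $\hat k_\lambda$ for $\lambda=\log(1+1/\gamma)/(1-\tau)$. Their Bayes factor $B_{10}$ for $k\le k^\star$ against $k>k^\star$ is a constant multiple of the odds under (3).

The risk of a test or selector is its probability of a wrong decision. A rule is *inadmissible* if another, possibly randomized, rule has no larger risk at every $\Omega$ and smaller risk at some $\Omega$.

## 3 Main Results

### 3.1 Admissibility of Bandwidth Tests

**Theorem 3.1.** *The test $\phi_{k,l,c}$ is admissible for every $c\in(0,1)$ in each of the following cases:*

1. *$l=k+1$;*
2. *$l=k+2$ and $p\le n$;*
3. *$p\le n/2$.*

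**Theorem 3.2.** *Let $l\ge k+2$ and $p\ge n+2l+4$. Then $\phi_{k,l,c}$ is inadmissible whenever*

$$
c\le\exp(-C_1\,20^l\,n^4\log n).
$$

*If $p\ge C_2\,20^l\,n^5\log n$, the likelihood ratio test is inadmissible at every level in $(0,1/2]$.*

For example, consider testing a diagonal against a pentadiagonal precision matrix. The test exists for all $n\ge3$. It is admissible at every level when $p\le n$, and this fails when $p\ge n+8$.

**Remark.** The proof studies nearly collinear samples. There, a single residual variance $t$ controls how precisely $q=p-l$ regression coefficients are determined. Informally, integrating them against a prior costs a factor $t^{-q/2}$. A Bayes test whose boundary is a level set of $D_l$ must then vary at least like $D_l^{-q/2}$. But $n$ observations only allow variation like $D_l^{-n/2}$, up to lower-order terms in the exponent.

### 3.2 Admissibility of Bandwidth Selection

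**Theorem 3.3.** *Let $R\ge2$ and $\lambda>0$.*

1. *The selector $\hat k_\lambda$ is admissible if $2p+R\le n$, or if $R=2$ and $p<n$.*
2. *It is inadmissible if $p\ge C_3(1\vee\lambda^{-1})\,n^5\log n$.*

**Remark.** The second bound does not depend on $R$. It is compatible with the growth condition $\log p=o(n)$ of Lee and Lin, so their posterior mode is inadmissible within the regime that they study.

### 3.3 Existence of a Data-free Prior

**Theorem 3.4.** *Let $R\ge k^\star+2$ and $(1-\tau)n<p-R$. Then there are no data-free priors on the two hypotheses, proper or improper, whose ratio of marginal likelihoods is almost everywhere a constant multiple of $B_{10}$.*

*For $k^\star=0$ and $R=2$ the bound is sharp. Such priors exist if $(1-\tau)n\ge p-2$, and they can be taken proper if also $\tau n>2$.*

The negative statement covers, for instance, all of Lee and Lin's simulations with $n=70$. Its proof uses only the positivity of the weights multiplying $D_k^{-(1-\tau)n/2}$, so it also applies to fractional Bayes factors of that form.

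## 4 Discussion

Three questions remain open. For $l\ge k+3$, our results do not cover $n/2<p<n+2l+4$. We do not know whether tests at conventional levels are admissible when $p$ lies between $n$ and the order $n^5\log n$; the exponent five has not been optimized. Finally, the dominating rules are obtained by a separation argument. We have neither an explicit form for them nor an estimate of the gain, which may be very small.

## Appendix 1: An admissible version of the posterior

Lowering the exponent in (3) by one half per lag removes the obstruction.

**Proposition A.1.** *Let $R<(1-\tau)n$. For every $p>R$,*

$$
\tilde\pi(k\mid\mathbf X)\propto\pi(k)(1+1/\gamma)^{-\nu_k/2}\prod_{h=1}^kV_h^{-\{(1-\tau)n-h\}/2}
$$

*is the posterior of the bandwidth under a proper, data-free prior on $\Omega$. Its mode is admissible.*

The marginal prior of $k$ is a reweighting of $\pi(k)$. Since $V_h\le1$ for $h\ge1$, the odds of $k$ against $k_0$ under $\tilde\pi$ are at most those under (3) when $k>k_0$. When $k<k_0$, they are at most those under (3) with $\tau+R/n$ in place of $\tau$. Upper bounds on these odds therefore carry over.

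## Appendix 2: Proofs

Call a function on $Q_l$ *completely monotone* (CM) if it equals $\int e^{-\operatorname{tr}KS}\mu(dK)$ for a positive measure $\mu$ on positive semidefinite matrices of bandwidth at most $l$. Products of CM functions are CM. By the continuity theorem for Laplace transforms, a finite pointwise limit of Laplace transforms on an open convex set is again one, and a common closed support is preserved.

Put $G_0=1$ and $G_l=D_0\cdots D_{l-1}$. Induction on $l$ gives $G_l=\prod_{j=2}^{p+l}|S_{W_{j,l}}|$.

**Lemma A.2.** *Let $q=p-l$. The following functions are CM on $Q_l$:*

- *(a) $D_l^{-\alpha}G_l^{-1/2}$ for $\alpha>0$;*
- *(b) $D_l^{-q/2}G_{l-1}^{-1/2}$ for $l\ge2$, and $D_2^{-\alpha}G_1^{-1/2}$ for $l=2$ and $\alpha\ge q/2$;*
- *(c) $D_l^{-\alpha}$ for integers $\alpha\ge q$.*

Part (a) is a known Wishart-type construction; compare Letac and Massam (2007) and Graczyk, Ishi and Mamane (2017). The gamma-function ratio below is of the kind studied by Bustoz and Ismail (1986).

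**Proof.** A Gaussian integral shows that $|S_M|^{-1/2}$ is CM for every block of the array. Let $A$ have $r$ elements and let $K$ be positive definite. Integrating $\exp[-\operatorname{tr}\{K(I,-B)S_{A\cup M}(I,-B)^T\}]$ over $B$ gives a constant times $|S_M|^{-r/2}e^{-\operatorname{tr}KS_{A|M}}$. Passing to the limit for singular $K$, we obtain

$$
\Phi\text{ is CM}\ \Longrightarrow\ |S_M|^{-r/2}\Phi(S_{A|M})\text{ is CM}. \tag{4}
$$

Taking $r=1$ and $\Phi(s)=s^{-\alpha}$ in each factor of (1) proves (a). For $l=0$, part (c) is also immediate.

Next let $x,y\ge1/2$ and $x+y\ge\alpha+1/2$. We claim that

$$
\Phi=s_{11}^{-x}s_{22}^{-y}(1-\varrho^2)^{-\alpha},\qquad\varrho^2=s_{12}^2/(s_{11}s_{22}),
$$

is CM. For $0\le\kappa\le1$, expanding the cross term gives

$$
\int_{\mathbb R^2}|u|^{2x-1}|v|^{2y-1}e^{-u^2s_{11}-v^2s_{22}-2\kappa uvs_{12}}\,du\,dv\ \propto\ s_{11}^{-x}s_{22}^{-y}\sum_{j\ge0}\frac{(x)_j(y)_j}{(1/2)_j\,j!}(\kappa\varrho)^{2j}.
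$$

It suffices to find a law for $\kappa$ with $E\kappa^{2j}=(\alpha)_j(1/2)_j/\{(x)_j(y)_j\}$. The logarithm of this ratio is

$$
-\int_0^\infty(1-e^{-js})\frac{e^{-\alpha s}+e^{-s/2}-e^{-xs}-e^{-ys}}{s(1-e^{-s})}\,ds.
$$

The numerator is at least $e^{-s/2}(1-e^{-(x-1/2)s})(1-e^{-(y-1/2)s})\ge0$. So $-\log\kappa^2$ can be taken nonnegative and infinitely divisible, which proves the claim.

Now let $\delta\ge1/2$ and $\alpha\ge q\delta$. Put $A_i=[i,i+l-1]$ and $M_i=[i+1,i+l-1]$. Apply (4) with $A=\{i,i+l\}$, $M=M_i$, $x=\alpha-(i-1)\delta$ and $y=i\delta$. This shows that

$$
|S_{[i,i+l]}|^{-\alpha}\,|S_{A_i}|^{(i-1)\delta}\,|S_{A_{i+1}}|^{\alpha-i\delta}\,|S_{M_i}|^{\delta-1}
$$

is CM for $1\le i\le q$. By (1), the product over $i$ is

$$
D_l^{-\alpha}\,|S_{A_{q+1}}|^{\alpha-q\delta}\prod_{i=1}^q|S_{M_i}|^{\delta-1}.
$$

For (b), take $\delta=\alpha/q$ and multiply by the missing negative powers of determinants. These are half-integer powers in the first assertion, and powers of diagonal entries in the second. For (c), take $\delta=1$ and multiply by $|S_{A_{q+1}}|^{-(\alpha-q)}$. ∎

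**Proof of Theorem 3.1, Theorem 3.3(1) and Proposition A.1.** Suppose that $m_h=\prod_{j=0}^hV_j^{-\alpha_j}$ is CM on $Q_h$, with measure $\mu_h$ and $\alpha_h>0$. Following Kiefer and Schwartz, give $\Omega=I+2K$ the prior $|I+2K|^{-n/2}\mu_h(dK)$. The marginal density of the data is then $m_h(S)$ times the standard normal density. By (2), the prior has finite mass exactly when

$$
\alpha_j<(n-j)/2\qquad(0\le j\le h). \tag{5}
$$

For $h\ge1$, $m_h\to0$ as $s_{1,h+1}$ tends to infinity in the imaginary direction. Hence $K_{1,h+1}$ has no atom at zero, and the prior is carried by bandwidth exactly $h$.

For Theorem 3.1, take the following functions for $h=k$ and $h=l$.

| Case | $m_h$ | $\alpha$ |
|---|---|---|
| 1 | $D_h^{-\alpha}G_{k+1}^{-1/2}$ | $1/4$ |
| 2 | $D_h^{-\alpha}G_{k+1}^{-1/2}$ | $(p-l)/2$ |
| 3 | $D_h^{-\alpha}$ | $p-(k\vee1)$ |

They are CM by Lemma A.2 and the identity $G_{k+1}=D_kG_k$. In each case $m_k$ satisfies (5). Thus $\phi_{k,l,c}=1\{m_l>c^{-\alpha}m_k\}$ is an almost everywhere unique Bayes test with finite Bayes risk, and is admissible.

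For Theorem 3.3(1), take $m_h=D_h^{-(p-1)}$ in the first case and $m_h=D_h^{-(p-2)/2}D_0^{-1/2}$ in the second. Every $m_h$ is CM and satisfies (5). If $\alpha$ is the exponent of $D_h^{-1}$, then $\hat k_\lambda$ is the unique Bayes rule for the weights $e^{-\alpha\lambda\nu_h/n}$.

For Proposition A.1, put $\alpha=(1-\tau)n/2$ and $m_h=D_h^{-(\alpha-h/2)}G_h^{-1/2}$. Then $\alpha_j=\alpha-j/2$, so Lemma A.2(a) and (5) apply. ∎

The negative results use an auxiliary cone. Consider partial symmetric matrices $Z$ of order $q+1$ with specified entries $z_{00}=t$, $z_{0e}=b_e$ and $z_{ee}=s_e$, for $1\le e\le q$. Write $Z\succeq0$ if all blocks on $\{0,e\}$ are positive semidefinite, and put

$$
\mathcal K_M=\{M^{-1}I\preceq Z\preceq MI\},\qquad D_*(Z)=t\prod_e(s_e-b_e^2/t).
$$

The function $D_*$ is increasing for $\preceq$ and homogeneous of degree $q+1$. Let $Z(t,a,\sigma)$ have $b_e=ta_e$ and $s_e=\sigma_e+ta_e^2$, so that $D_*=t\prod_e\sigma_e$.

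For $K$ with the same pattern, let $\langle K,Z\rangle=\operatorname{tr}KZ$, and let $\|K\|$ be the Frobenius norm. The dual cone $\mathcal P$ consists of the positive semidefinite $K$ with this pattern.

**Lemma A.3.** *Let $\rho>1$, $L>0$ and $a\sim N_q(0,LI)$. Independently, let $J_1,\dots,J_q$ be independent compound Poisson variables with Lévy density $\frac12\int_1^\rho s^{-2}e^{-x/s}ds$. Put*

$$
Z'=Z(\rho t,a,\sigma),\qquad Z''=Z(t,a,\sigma+2LtJ).
$$

*Then $Ee^{-\langle K,Z'\rangle}\le Ee^{-\langle K,Z''\rangle}$ for all $K\in\mathcal P$, and $EZ'\succeq EZ''$.*

**Proof.** By continuity, assume that $K$ is positive definite. Put $k_e=K_{ee}$, $w_e=K_{0e}/k_e$ and $\kappa=K_{00}-\sum k_ew_e^2>0$. Completing squares gives

$$
Ee^{-\langle K,Z(t,a,\sigma)\rangle}=e^{-t\kappa-\sum k_e\sigma_e}\prod_e(1+2Ltk_e)^{-1/2}\exp\Big(-\frac{tk_ew_e^2}{1+2Ltk_e}\Big).
$$

The exponential factors decrease in $t$. Also $Ee^{-xJ_e}=\{(1+x)/(1+\rho x)\}^{1/2}$, which is the self-decomposability of the gamma law. This proves the first assertion. Letting $K\to0$ along rays proves the second. ∎

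The next lemma embeds this cone approximately in a slice.

**Lemma A.4.** *Let $q\ge1$, $l\ge k+2$ and $m=q+l$. For large $T$ there is an affine map $\iota_T$ into unit-diagonal $l$-band arrays of order $m$, whose entries at lags at most $k$ are constant. There are also numbers $c_T$, continuous in $T$, with $T^{-3m\,20^l}\le c_T\to0$, such that the following holds.*

*If $M\ge m$ exceeds an absolute constant, $T\ge M^{12}$ and $Z\in\mathcal K_M$, then $\iota_TZ\in Q_l$ and*

$$
(D_l/D_k)(\iota_TZ)=c_TD_*(Z)\{1+O(1/M)\}.
$$

*Moreover, $(D_l/D_{l-1})(\iota_TZ)\to0$ as $T\to\infty$.*

**Proof.** Put $T_j=T^{20^j}$. Call an array $M'$-regular if its maximal blocks have eigenvalues in $[1/M',M']$. Define a tridiagonal array of order $q+1$ by

$$
S^{(1)}_{jj}=t+\sum_{e<j}(2b_e/T+s_e/T^2),\qquad S^{(1)}_{j,j+1}=S^{(1)}_{jj}+b_j/T.
$$

Regard its block on $\{j,j+1\}$ as a covariance matrix, and replace the second variable by $T$ times the difference. The result is the $j$th block of $Z$, with $t$ replaced by $t\{1+O(qM^2/T)\}$. Hence $S^{(1)}$ is $T_0^3$-regular, $D_0(S^{(1)})\to t^{q+1}$, and

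$$
D_1(S^{(1)})=T^{-2q}D_*(Z)\{1+O(M^{-2})\}.
$$

Given a $j$-band array $S^{(j)}$ of order $q+j$, define one of order $q+j+1$ by

$$
S^{(j+1)}_{ab}=T_j-\tfrac12\sum_{u,v=a}^{b-1}S^{(j)}_{uv},\qquad0\le b-a\le j+1.
$$

On $[a,b]$, change coordinates to the first variable and the successive differences. The block becomes $S^{(j)}_{[a,b-1]}$ bordered by a corner $T_j$ and a vector of norm at most $m^2T_{j-1}^3$. Its determinant is therefore $T_j|S^{(j)}_{[a,b-1]}|\{1+O(m^4T_{j-1}^{-11})\}$. By induction $S^{(j+1)}$ is $T_j^3$-regular, and (1) gives

$$
D_h(S^{(j+1)})=T_jD_{h-1}(S^{(j)})\{1+O(M^{-2})\},\qquad1\le h\le j+1.
$$

Set $\iota_TZ=S^{(l)}/T_{l-1}$. The entries of $S^{(l)}$ at lags at most $k$ depend only on the diagonal of $S^{(l-k)}$. This diagonal is constant because $l-k\ge2$.

The asserted approximation holds with $c_T=T^{-2q}T_1\cdots T_{l-1}/D_k(S^{(l)})$. Its lower bound follows from $D_k(S^{(l)})\le T_{l-1}^m$. Finally, $D_l/D_k\le D_l/D_{l-1}$, and the latter is asymptotic to $(D_1/D_0)(S^{(1)})\to0$. ∎

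**Proof of Theorem 3.4.** Put $\alpha=(1-\tau)n/2$ and $q=p-R$, and suppose that such priors exist. Their marginal likelihoods are Laplace transforms in $S$. Being convex and finite almost everywhere, they are finite and continuous on $Q_R$, so the identity holds everywhere.

On a $k^\star$-slice, both the null marginal and the denominator of $B_{10}$ are constant. Thus $\sum_{h>k^\star}w_hD_h^{-\alpha}$ is a Laplace transform on each slice, for certain $w_h>0$. Compose it with $\iota_T$, normalize, and let $T\to\infty$. By Lemma A.4 the term $h=R$ dominates, so $D_*^{-\alpha}$ is a Laplace transform on $\{Z\succ0\}$.

This function decreases along every direction in the cone, so its measure is carried by $\mathcal P$. Lemma A.3 at $t=\sigma_e=1$ gives

$$
\rho^{-\alpha}\le E\prod_e(1+2LJ_e)^{-\alpha}\longrightarrow P(J=0)=\rho^{-q/2}\qquad(L\to\infty).
$$

Hence $2\alpha\ge p-R$, a contradiction.

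For the converse, use $m_h=D_h^{-\alpha}D_0^{-1/2}$ for $h=0,1,2$. These functions are CM by Lemma A.2, and satisfy (5) when $\tau n>2$. ∎

Inadmissibility needs more than this, because a test determines only one level set of its statistic. The following lemma is the main step.

**Lemma A.5.** *Let $q\ge9$, and put*

$$
N=\tfrac12(q+1)(q-5),\qquad\Xi=q^{C_0q},\qquad\Lambda=\Xi^{20N},\qquad U=\{-\Lambda^{-4}I\preceq Z\preceq\Lambda I\},
$$

*where $C_0$ is sufficiently large. Let $f(Z)=\int e^{-\langle K,Z\rangle}\mu(dK)-\mathrm{const}$ be finite near $U$, where $\mu$ is a positive measure, not necessarily on $\mathcal P$. Then the following cannot both hold.*

- **(H)** *For all $x,y\in U$, $0<\theta\le1$ and directions $v$, $\ \partial_v^2f(\theta x+(1-\theta)y)\le\theta^{-N-2}\,\partial_v^2f(x)$.*
- **(S)** *On $\mathcal K_\Lambda$, $f<0$ where $D_*\ge1+1/\Lambda$, and $f>0$ where $D_*\le1-1/\Lambda$.*

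**Proof.** Suppose that both hold, and normalize $f(2I)=-1$. Note that $f$ is convex and $N\ge20$. Put $\varepsilon=\Xi^{-5}$. The symbol $\lesssim$ hides fixed powers of $q$.

*Step 1: preliminary bounds.* Let $H(Z)=\int\|K\|^2e^{-\langle K,Z\rangle}d\mu$, the Laplacian of $f$. Convexity and $f(3I/2)<0$ give $|f(MI)|\le2M$ for $2\le M\le\Lambda$.

If $4\le M\le\Lambda/2$ and $-I\preceq v\preceq I$, then $f$ is negative at $M(I\pm v/2)$. Convexity and $\cosh x\ge1+x^2/2$ therefore give

$$
\|\nabla f(MI)\|\lesssim1,\qquad H(MI)\lesssim1/M. \tag{6}
$$

Apply (H) with $x=4I$, first for $\theta=1/(8\Xi)$ and then for $\theta=\Lambda^{-5}$. This yields

$$
H(Z)\le\Xi^{2N}\quad\text{if }\ I/(2\Xi)\preceq Z\preceq\Lambda I/2,\qquad H(0)\le\Lambda^{6N}. \tag{7}
$$

Integrating from $4I$ shows that $|f|$ and $\|\nabla f\|$ are at most $\Xi^{3N}$ on $\mathcal K_{2\Xi}$. Comparing $Z$ with $(1\pm1/\Lambda)Z$, we find that on $\mathcal K_\Xi$

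$$
f\le\varepsilon\ \text{ if }D_*\ge1,\qquad|f|\le\varepsilon\ \text{ if }D_*=1. \tag{8}
$$

Finally, let $Z\in\mathcal K_{\Lambda/2}$, $D_*(Z)\ge1+1/\Lambda$ and $0\preceq v\preceq\Xi I$. Then $f$ is negative at $Z+\Lambda v/(2\Xi)$, so convexity gives

$$
\partial_vf(Z)\le f(Z+v)-f(Z)\le2\Xi\,|f(Z)|/\Lambda. \tag{9}
$$

*Step 2: a bound along rays.* Let $\beta=(4q)^{1/N}\in(1,2)$. We show that if $Z\in\mathcal K_\Xi$, $D_*(Z)=1$ and $1\le r\le\beta$, then

$$
f(rZ)\ge\frac{1-r^{-N}}{1-\beta^{-N}}\,f(\beta Z)-O(\varepsilon). \tag{10}
$$

Put $g(\theta)=f(\theta Z)$. By (H) with $y=0$, the function $\theta^{N+2}g''$ is nondecreasing. Hence so is $w=\theta g''+(N+1)g'$. Integrating $(\theta^{N+1}g')'=\theta^Nw$ from $2$ to $\Theta=\Xi^5$ gives

$$
\frac{w(2)}{N+1}\{1-(2/\Theta)^{N+1}\}\le g'(\Theta)-(2/\Theta)^{N+1}g'(2).
$$

Here $|g'(2)|\le\Xi^{3N+2}$, and $|g(\Theta)|\le\Xi^{3N+8}$ by convexity. Bounding $g'(\Theta)$ by (9), we obtain $w\le\varepsilon$ on $[1,2]$. It follows that $g(\theta)-\varepsilon\theta$ is a concave function of $\theta^{-N}$ there. Together with (8), this proves (10).

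*Step 3: an averaged inequality.* In Lemma A.3 take $\rho=\exp(q^{-2})$ and $L=q^{4q}$. For $Y=(t,\sigma)$, let $u(Y)$ be its smallest coordinate, and put

$$
\mathcal Y=\Big\{Y:\ t\prod_e\sigma_e=1,\ u(Y)\ge q^{-3}\Big\}.
$$

All coordinates on $\mathcal Y$ are at most $q^{3q}$. Let $\bar E$ denote expectation conditional on the event that $a_e^2\le L\sqrt\Xi$ and $J_e\le\sqrt\Xi$ for all $e$. The complementary event has probability at most $4qe^{-\sqrt\Xi/2}$. On the conditioning event, every point $Z(\cdot,a,\cdot)$ used below lies in $\mathcal K_\Xi$.

For $(t,\sigma)\in\mathcal Y$, put $\mathcal Lg=\bar Eg(Z'')-\bar Eg(Z')$. We claim that

$$
\mathcal Lf\ge-O(\varepsilon). \tag{11}
$$

Let $M=\Xi^8$, $\eta=\Xi^{-20}$ and $\zeta=\Xi^{-6N}$, and write

$$
f(Z)=f(Z+MI)+\int e^{-\langle K,Z\rangle}(1-e^{-M\operatorname{tr}K})\,\mu(dK).
$$

By (6) and (H) with $\theta=1-1/N$, we have $H\lesssim1/M$ between $MI$ and $(M+\Xi)I$. So the first term is within $O(\varepsilon)$ of its tangent at $Z=0$, uniformly on $\mathcal K_\Xi$. The vector $v=EZ'-EZ''$ satisfies $0\preceq v\preceq\Xi I$, and conditioning changes it by at most $\Xi^{-6}$. By (6) and (9), the first term contributes at least $-O(\varepsilon)$ to $\mathcal Lf$.

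Split the integral into three parts.

(i) Suppose $\|K\|\le\eta$. Applying (6) at $I/(q\eta)$ gives $\int_{\|K\|\le\eta}\|K\|^2d\mu\lesssim\eta$. The oscillation of the integrand on $\mathcal K_\Xi$ is $\lesssim\Xi M\|K\|^2$. This part contributes $O(\varepsilon)$.

(ii) Suppose $\eta<\|K\|\le1/\zeta$ and $K'=K+\zeta I\in\mathcal P$. Then $\operatorname{tr}K\ge\|K'\|-(q+1)\zeta>0$, so the second factor of the integrand lies in $[0,1]$. By (7), replacing $K$ by $K'$ in the first factor costs $\lesssim\zeta\Xi\,\eta^{-2}\Xi^{2N}$, which is $O(\varepsilon)$. Since $0\le e^{-\langle K',Z\rangle}\le1$ on the cone, Lemma A.3 gives

$$
\mathcal Le^{-\langle K',\cdot\rangle}\ge-8qe^{-\sqrt\Xi/2}.
$$

These $K$ have total mass at most $\eta^{-2}\Lambda^{6N}$ by (7). Their contribution is therefore at least $-O(\varepsilon)$.

(iii) For the remaining $K$, we bound $\int e^{-\langle K,Z\rangle}d\mu$ for $Z$ in $\mathcal K_\Xi$ or $\mathcal K_\Xi+MI$. Those with $\|K\|>1/\zeta$ contribute at most $\zeta^2\Xi^{2N}$. Each other one has $\langle K,v\rangle<-\zeta$ for some $v\succeq0$ of trace one. The set of such $v$ has a $\zeta^2/2$-net of size at most $\zeta^{-5q}$, and some net point satisfies $\langle K,v\rangle<-\zeta/2$. Applying (7) at the points $Z+\zeta^{-2}v$ bounds the total by

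$$
\zeta^{-5q}e^{-1/(2\zeta)}\eta^{-2}\Xi^{2N}=O(\varepsilon).
$$

This proves (11).

*Step 4: a minimum principle.* Put $\Delta(Y)=-\bar Ef(Z(t,a,\sigma))$. It is concave, because $Z(t,a,\sigma)$ is linear in $Y$.

If $Z\in\mathcal K_\Xi$ and $D_*(Z)=1$, write $\beta Z=\omega\,2I+(1-\omega)Z^\circ$ with $\omega=(\beta-1)/(2\Xi)$. Then $Z^\circ\succeq Z/(1-\omega)$, so $f(Z^\circ)<0$. Hence $\Delta(\beta Y)\ge\omega\ge\Xi^{-2}$ on $\mathcal Y$.

Similarly, write $\beta Y=\omega\beta\mathbf1+(1-\omega)Y^\circ$ with $\omega=(1-1/\beta)u(Y)$. Then $Y^\circ\ge Y/(1-\omega)$, and

$$
\Delta(\beta Y)\ge(1-1/\beta)\,u(Y)\,\Delta(\beta\mathbf1).
$$

Let $Y^*$ minimize $\Delta(\beta Y)/u(Y)^2$ on $\mathcal Y$. Comparison with $Y=\mathbf1$ shows that $u(Y^*)\ge1-1/\beta\ge q^{-2}$.

Put $r=\rho^{1/(q+1)}\le\beta$, and define $(t,\sigma)\in\mathcal Y$ by $(\rho t,\sigma)=rY^*$. Let $Y^{(e)}$ be $(t,\sigma)/\beta$ with its $\sigma_e$-coordinate multiplied by $\beta^{q+1}$. Then $u(Y^{(e)})\ge u(Y^*)/(\rho\beta)$, so $Y^{(e)}\in\mathcal Y$. Minimality gives

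$$
\Delta(\beta Y^{(e)})\ge(\rho\beta)^{-2}\Delta(\beta Y^*).
$$

Since $\beta^{q+1}\le q$, the event $J_e\ge1/(8q)$ implies $(t,\sigma+2LtJ)\ge\beta Y^{(e)}$ coordinatewise. The number of jumps of at least this size, over all $e$, is Poisson with mean at least $(2q)^{-1}e^{-1/(8q)}$. One therefore occurs with probability at least $(2q)^{-1}e^{-3/(8q)}$.

Apply (11), using (9) on this event and (8) off it. We obtain

$$
\Delta(rY^*)\ge\frac{e^{-3/(8q)}}{2q}(\rho\beta)^{-2}\Delta(\beta Y^*)-O(\varepsilon).
$$

On the other hand, (10) and $1-r^{-N}\le(q-5)/(2q^2)$ give

$$
\Delta(rY^*)\le\frac{q-5}{2q^2\{1-1/(4q)\}}\,\Delta(\beta Y^*)+O(\varepsilon).
$$

For $q\ge9$ we have $2\log\beta\le3.6/q$. Dividing both bounds by $\Delta(\beta Y^*)\ge\Xi^{-2}$ yields

$$
1-\frac5q\ \ge\ \Big(1-\frac1{4q}\Big)\exp\Big(-\frac3{8q}-\frac2{q^2}-\frac{3.6}q\Big)-O(q\Xi^{-3})\ \ge\ 1-\frac{4.5}q,
$$

a contradiction. ∎

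It remains to obtain such a function from an admissible test. Let $\Psi$ be the $l$-band of the sample correlation matrix. By (2), it has a positive density on the unit-diagonal part of $Q_l$. If $\Omega$ has bandwidth at most $l$, the normalized columns of the data matrix have likelihood proportional to

$$
\ell_\Omega(\Psi)=\int_{(0,\infty)^p}e^{-x^T(\Omega\circ\Psi)x/2}\prod_jx_j^{n-1}\,dx,
$$

where $\circ$ is the entrywise product. The next lemma is a form of Wald's complete class argument.

**Lemma A.6.** *Let $\phi=\phi_{k,l,c}$, and let $\mathcal O$ be an event depending on the normalized columns. Let $\mathcal W$ be an open set of unit-diagonal arrays on which $P_I(\mathcal O\mid\Psi)>0$ almost everywhere. Suppose that no test agreeing with $\phi$ outside $\mathcal O$ dominates $\phi$.*

*Then there are finite combinations $f_i$ of the $\ell_\Omega$, with nonnegative weights on the alternative and nonpositive weights on the null, having the following property. For almost every $k$-slice that meets $\mathcal W\cap\{D_l/D_k>c\}$, and every compact subset of $\mathcal W\cap\{D_l/D_k\ne c\}$ in that slice, $f_i$ has the sign of $c-D_l/D_k$ on the subset for all large $i$.*

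**Proof.** Take a countable set of parameters dense in both hypotheses. Consider tests that depend on the normalized columns and agree with $\phi$ outside $\mathcal O$. They form a convex, weak* compact class.

Among those with no larger risk than $\phi$ at the first $i$ parameters, let $\phi_i$ minimize the sum of these $i$ risks. By the separating hyperplane theorem, $\phi_i$ is Bayes within the class for a prior on these parameters. Let $f_i$ be the resulting difference of marginal likelihoods.

On each slice the null terms are constant, so $f_i$ is convex and analytic. It is either negative or nonconstant there. Thus $\phi_i=1\{f_i>0\}$ almost everywhere on $\mathcal O$.

A weak* limit $\phi'$ has no larger risk than $\phi$ anywhere, by continuity of power functions. By assumption the risks are then equal. Completeness of the $l$-band of $S$ shows that the conditional expectation of $\phi'$ given this band is $\phi$. Since $\phi$ takes only the values zero and one, $\phi'=\phi$ almost everywhere and the convergence holds in $L^1$. Along a subsequence, $1\{f_i>0\}\to\phi$ almost everywhere in $\mathcal W$. By Fubini's theorem, this holds almost everywhere in almost every slice.

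Fix such a slice. Each point of $\mathcal W$ with $D_l/D_k>c$ has a neighborhood inside the convex hull of finitely many nearby points of convergence. Hence $f_i\le0$ on that neighborhood for large $i$. Convexity and analyticity make the inequality strict. Let $B$ be one such neighborhood.

Now let $x\in\mathcal W$ have $D_l/D_k<c$. Choose a nearby point of convergence $x'$ that lies strictly between every point close to $x$ and some point of $B$. For large $i$, $f_i(x')>0$ and $f_i<0$ on $B$. Convexity then gives $f_i>0$ near $x$. Compactness completes the proof. ∎

**Proof of Theorem 3.2.** Put $q=n+l+4\ge9$ and $m=q+l\le p$. Let $N$, $\Lambda$ and $U$ be as in Lemma A.5. Since $q+1\ge n+2$,

$$
2N=(q+1)(n+l-1)\ge nm+2.
$$

Put $M=\Lambda^5$, so that $\log M=O(n^3\log n)$. If $C_1$ is large enough, Lemma A.4 and the intermediate value theorem give $T\ge M^{12}$ with $c_T=c$.

Suppose that $\phi_{k,l,c}$ is admissible, and apply Lemma A.6 with $\mathcal O$ and $\mathcal W$ the whole spaces. Define

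$$
\Psi(Z)=\{\iota_T(Z+2\Lambda^{-4}I)\oplus I_{p-m}\}+z.
$$

Here $z$ is an arbitrarily small array supported on lags $1,\dots,k$, chosen so that the image lies in a slice covered by Lemma A.6. If $k=0$, take $z=0$.

For small $z$, the map $\Psi$ sends a neighborhood of $U$ into $Q_l$. On $\mathcal K_\Lambda$ it satisfies $(D_l/D_k)(\Psi(Z))=cD_*(Z)\{1+O(\Lambda^{-2})\}$. Hence $f=f_i\circ\Psi$ satisfies (S) for large $i$. It is also a Laplace transform minus a constant.

We verify (H). A direction $v$ corresponds to an array $F$ supported on the first $m$ indices. The second derivative of $\ell_\Omega$ in this direction is

$$
h(\Psi)=\int\{x^T(\Omega\circ F)x/2\}^2e^{-x^T(\Omega\circ\Psi)x/2}\prod_jx_j^{n-1}\,dx.
$$

This function is defined on all of $Q_l$, and it decreases when an element of $Q_l$ is added to its argument. Put $\xi=2/(np)$ and $\Gamma=\theta^{1/2}I_m\oplus\theta^{\xi/2}I_{p-m}$. A change of variables gives

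$$
h(\Gamma\Psi\Gamma)=\theta^{-nm/2-\xi n(p-m)/2-2}\,h(\Psi)\le\theta^{-N-2}h(\Psi).
$$

For $x,y\in U$ and $\theta<1$, the array $\Psi(\theta x+(1-\theta)y)-\Gamma\Psi(x)\Gamma$ equals

$$
\{(1-\theta)\,\iota_T(y+2\Lambda^{-4}I)\oplus(1-\theta^\xi)I_{p-m}\}+(z-\Gamma z\Gamma).
$$

We have $1-\theta^\xi\ge\xi(1-\theta)$, and the last term is bounded entrywise by $(1-\theta)|z|$. So for small $z$ this array lies in $Q_l$, uniformly in $x$, $y$ and $\theta$. This proves (H) and contradicts Lemma A.5.

For the second assertion, note that $-\log(D_l/D_k)\ge\sum_jr_{j,l}^2$. Under the null hypothesis, the $p-l$ summands are independent and identically distributed by (2). Their mean is at least $1/n$, and their variance is at most twice the squared mean. When $p-l>16$, Chebyshev's inequality shows that every test of level at most $1/2$ has $c\le\exp\{-(p-l)/(2n)\}$. The first assertion now applies. ∎

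**Proof of Theorem 3.3(2).** Put $c=e^{-\lambda\nu_2/n}$, $c'=e^{-\lambda\nu_1/n}$, $\phi=\phi_{0,2,c}$ and $\mathcal O=\{\hat k_\lambda\in\{0,2\}\}$. On $\mathcal O$, the selector chooses $2$ exactly when $\phi=1$, apart from ties.

Suppose that a test agreeing with $\phi$ outside $\mathcal O$ dominates $\phi$. Use it to choose between $0$ and $2$ on $\mathcal O$, and leave the selector unchanged elsewhere. The risk does not increase at bandwidths $0$ and $2$, and is unchanged at the others. The improvement is strict somewhere, because bandwidth-one matrices are limits of bandwidth-two matrices. It therefore suffices to contradict the conclusion of Lemma A.6.

Take $\mathcal W=\{V_1>c'\}$. On this set, bandwidth $0$ is preferred to $1$. If the partial correlations at lags $3,\dots,R$ are small, bandwidth $2$ is preferred to all larger ones. By (2), $P_I(\mathcal O\mid\Psi)>0$ on $\mathcal W$.

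Repeat the preceding proof with $(k,l)=(0,2)$, now fixing $T=M^{12}$. Then $\log(1/c_T)=O(n^4\log n)$. If $C_3$ is large enough, we have $p\ge m+3$ and

$$
c<c'<c_TM^{-q-1}/2.
$$

Replace $I_{p-m}$ in the definition of $\Psi(Z)$ by the unit-diagonal array whose only nonzero off-diagonal pair is at lag two and equals $(1-c/c_T)^{1/2}$. The approximation $D_2/D_0=cD_*(Z)\{1+O(\Lambda^{-2})\}$ and the verification of (H) still hold.

The added block does not affect $V_1$. On the image of $U$, $V_1$ is at least the value of $D_2/D_0$ for the first block, which is at least $c_TM^{-q-1}/2>c'$. So the image lies in $\mathcal W$, and Lemma A.5 gives the contradiction. ∎
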